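# Performative Prediction with Neural Networks: The Threshold for Convergence of Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated risk minimization (RRM) reaches a performatively stable classifier when the data depend mildly on the model's predictions and the set of prediction functions is convex. Neural networks do not form a convex set, and for them only convergence to a neighborhood is known. We determine when retraining a network actually converges. In the worst case no positive sensitivity is small enough. However, if the labels carry Gaussian noise, unmodified least-squares RRM over an arbitrary class converges linearly, from every initialization, to a unique and exactly stable classifier. The failure probability is bounded by the sensitivity times a measure of the size of the class. For two-layer ReLU networks with $W$ weights trained on $n$ points, we show that the critical sensitivity has exact order $1/(W\log n)$. Above this level, a simple self-negating response leaves no stable classifier with high probability. At any fixed sensitivity, every retraining step then changes the predictions by a constant fraction of the estimation error. We also prove convergence for arbitrary Lipschitz losses after a single random perturbation of the objective, which covers populations that react to thresholded decisions.

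## 1 INTRODUCTION

A deployed model often changes the data on which it will next be trained. Perdomo et al. (2020) formalized this as *performative prediction* and asked when retraining settles on a model that is optimal for its own data. Their answer requires strong convexity in the parameters. To accommodate neural networks, Mofakhami, Mitliagkas and Gidel (2023) moved the assumptions from parameters to predictions.

One convexity assumption survives this move. Their exact convergence theorem needs the *set of prediction functions* to be convex, whereas the average of two networks is generally not a network of the same size. Over a non-convex set, the risk minimizer can jump when the data change slightly, so retraining need not be a contraction at any sensitivity. We show how likely these jumps are to prevent convergence.

### 1.1 Background

Let $\mathcal D(g)$ be the distribution induced by deploying a prediction function $g\in\mathcal F$. Mofakhami et al. (2023) assume

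$$\chi^2(\mathcal D(f),\mathcal D(g))\le\epsilon\|f-g\|^2,$$

together with a norm ratio bounded by $C$ and a loss that is $\gamma$-strongly convex and $M$-Lipschitz in the prediction. For convex $\mathcal F$, they prove that retraining contracts with factor $\sqrt{C\epsilon}M/\gamma$. For non-convex $\mathcal F$ and squared loss, they prove that if this factor is below $1/2$, the iterates approach a ball whose radius is proportional to the approximation error.

This leaves open whether the iterates converge, and whether $\mathcal F$ contains a stable classifier at all. They also pose the problem of distributions that respond to decisions instead of scores.

### 1.2 Our contributions

**Theorem 1 (Informal).** *Retrain a ReLU network of fixed depth with $W$ weights by least squares, on $n$ individuals whose labels carry Gaussian noise of any positive variance. Suppose that the approximation error is at most the estimation error. Under feedback of strength $\rho$, RRM converges linearly to a unique stable classifier with probability $1-1/n-\tilde O(\rho W)$. For two-layer networks the threshold is $\rho\asymp1/(W\log n)$: there is a feedback of strength $\rho$ under which a stable classifier exists with probability only $e^{-\Omega(\rho W\log n)}$.*

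The tolerable sensitivity is therefore a constant for convex classes, zero for non-convex classes in the worst case (Proposition 1), and inversely proportional to the number of weights for two-layer networks on noisy data.

The positive half is Theorem 2(a). It holds for every closed class and allows both reweighting of the population and changes in the labels. Theorem 2(b) treats general distributions and Lipschitz losses, with no convexity of any kind. The negative half is Theorem 3, which holds on every sufficiently large dataset in general position. Section 4 applies the results to resampling and to decisions.

### 1.3 Related work

Khorsandi et al. (2025) sharpen the contraction factor of Mofakhami et al., still for convex classes. Hardt (2026) handles strong feedback through affine retraining maps on linear prediction spaces. For non-convex losses, Li and Wai (2024) show that stochastic gradient descent reaches approximate stationarity, with a bias that depends on the sensitivity. Farina and Perdomo (2026a,b) obtain approximately stable *mixtures* for arbitrary distribution maps, and reduce them to a single model under strong convexity and weak feedback. Anagnostides et al. (2026) locate a computational threshold at contraction factor one in the convex setting. To our knowledge, no earlier result gives convergence to an exactly stable single model over general non-convex classes, or the threshold for a neural network class.

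Our model of a typical instance follows smoothed analysis (Spielman and Teng, 2004). That a random linear term isolates a minimizer is classical (Mulmuley et al., 1987), and such terms are used in private learning (Chaudhuri et al., 2011; Neel et al., 2020). Subtracting a quadratic to find points of quadratic growth is the device behind the Alexandrov–Bakelman–Pucci estimate (see Caffarelli and Cabré, 1995). These arguments concern a fixed objective. Here the objective depends on its own minimizer, which may not exist.

The lower bound uses the hyperplane construction of Baum (1988) and the decomposition of ReLU networks by activation patterns (see Pilanci and Ergen, 2020). It exploits a gap between squared Gaussian width and dimension, closely related to the search degrees of freedom of Tibshirani (2015).

## 2 FRAMEWORK AND MAIN RESULTS

Write $R(f;g)=\mathbb E_{(x,y)\sim\mathcal D(g)}\,\ell(f(x),y)$ for the risk of $f$ on the data induced by $g$.

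**Definition 2.1 (Stability and RRM).** A classifier $f$ is *performatively stable* if it minimizes $R(\cdot\,;f)$ over $\mathcal F$. An *RRM sequence* satisfies $f_{t+1}\in\arg\min_{f\in\mathcal F}R(f;f_t)$ for all $t\ge0$.

**Definition 2.2 (Global convergence).** RRM *converges globally* if there is a unique stable classifier $f_{\rm PS}\in\mathcal F$ and every RRM sequence, for every initialization and tie-breaking rule, satisfies
$$\|f_t-f_{\rm PS}\|\le2^{-t}\|f_0-f_{\rm PS}\|.$$

### 2.1 Assumptions

We begin with the reason that randomness is needed. On a population $x_1,\dots,x_n$, we identify $f$ with its vector of predictions. We write $|\cdot|$ for the Euclidean norm and put $\|f\|=|f|/\sqrt n$.

**Proposition 1.** *Let $\mathcal F\subset\mathbb R^n$ be compact and non-convex, and let $\beta>0$. For the squared loss, there is a distribution map that satisfies the assumptions of Section 1.1 with $\sqrt{C\epsilon}M/\gamma\le2\beta$ and has no stable classifier.*

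*Proof.* The Bunt–Motzkin theorem states that a closed subset of $\mathbb R^n$ with unique nearest points is convex. Hence some $y\in\mathbb R^n$ has two nearest points $f_1\ne f_2$ in $\mathcal F$. Their midpoint $\bar f$ is strictly closer to $y$, so $\bar f\notin\mathcal F$.

Set $b_g=y-\beta(g-\bar f)$, and choose $B$ at least twice the largest absolute coordinate of any $g$ or $b_g$. Under $\mathcal D(g)$, draw $i$ uniformly and give $x_i$ a label in $\{-B,B\}$ with mean $b_g(i)$. Then $C=\gamma=1$, $M\le3B/2$, and
$$\chi^2(\mathcal D(f),\mathcal D(g))=\frac1n\sum_i\frac{(b_f(i)-b_g(i))^2}{B^2-b_g(i)^2}\le\frac{4\beta^2}{3B^2}\|f-g\|^2 .$$

A stable $f$ is a nearest point to $b_f$. Adding the optimality inequalities for $f$ and $f_j$ gives $\langle b_f-y,f-f_j\rangle\ge0$. Averaging over $j=1,2$ gives $-\beta|f-\bar f|^2\ge0$, which is impossible. ∎

We consider two settings with randomness.

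**Setting I (noisy labels).** The class $\mathcal F\subset\mathbb R^n$ is closed. Deploying $g$ gives individual $i$ the weight $r_g(i)/n$ and the label $b_g(i)+\tau\xi_i$, so that
$$R(f;g)=\frac1{2n}\sum_{i=1}^n r_g(i)\big(f(i)-b_g(i)-\tau\xi_i\big)^2 .$$
Here $\tau>0$, and $\xi\sim N(0,I_n)$ is drawn once: each individual keeps the same noise in every round. Equivalently, $\tau\xi$ is a random perturbation of the regression function.

**Assumption 1 (Sensitivity).** For all $f,g\in\mathcal F$,
$$\frac1n\sum_i\frac{(r_f(i)-r_g(i))^2}{r_g(i)}\le\epsilon\|f-g\|^2,\qquad\|b_f-b_g\|\le\beta\|f-g\|.$$

**Assumption 2 (Boundedness).** We have $1/C\le r_g(i)\le C$. If $\epsilon>0$, then also $|f(i)-b_g(i)|\le M$ for all $f,g,i$. If $\epsilon=0$, no such bound is needed and $\sqrt\epsilon M$ means $0$.

Three further quantities describe the instance.

- $\eta=\sup_{f,g,i}|r_f(i)/r_g(i)-1|$ is the largest relative change of a weight.
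- $\kappa$ is an approximation error: some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-b_{f^\circ}\|\le\kappa$.
- $d\ge1$ is an effective dimension: for all $f\in\mathcal F$ and $t>0$,
$$\mathbb E\sup_{g\in\mathcal F,\ |g-f|\le t}\langle\xi,g-f\rangle\le t\sqrt d .$$

**Remark 1.** A $[0,1]$-valued class of pseudo-dimension $V\ge1$ has $L^1$ packing numbers at most $e(V+1)(2e/\delta)^V$ at scale $\delta$ (Haussler, 1995). Hence a Euclidean ball of radius $t$ in a class of pseudo-dimension $V$ has a $\delta t$-net of size $e(V+1)(8en/\delta^2)^V$. Dudley's entropy bound then gives $d=O(V\log 2n)$, also for the closure of the class. ReLU networks with $W$ weights have $V=O(\mathrm{depth}\cdot W\log W)$ (Bartlett et al., 2019), and a monotone output activation does not increase $V$.

**Setting II (general losses).** The base distribution $\mathcal D$ is arbitrary, predictions may be vectors, and $\|\cdot\|$ is the $L^2(\mathcal D)$ norm. Write $\ell_f(x,y)=\ell(f(x),y)$.

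**Assumption 3.** Each $\mathcal D(g)$ has a density $r_g\le C$ with respect to $\mathcal D$, and $\chi^2(\mathcal D(f),\mathcal D(g))\le\epsilon\|f-g\|^2$ with $\epsilon>0$. The loss is $M$-Lipschitz in the prediction, with $M>0$ and $\ell_f\in L^2(\mathcal D)$. The class $\mathcal F$ is compact and has a finite Dudley entropy integral.

Let $X,X'$ be independent centered Gaussian processes whose covariance is the $L^2(\mathcal D)$ inner product. The Gaussian width of the class is $w(\mathcal F)=\mathbb E\sup_fX'(f)$. The learner draws $X$ and $X'$ once and retrains on
$$R_\sigma(f;g)=R(f;g)-\sigma\,\Xi(f),\qquad\Xi(f)=X(\ell_f)+MX'(f).$$
On a finite population, this perturbs the sample weights and adds a linear term in the predictions. By Assumption 3, we may take $\Xi$ continuous on $\mathcal F$.

### 2.2 Convergence of RRM

**Theorem 2.**

*(a) In Setting I, let Assumptions 1 and 2 hold. For $\alpha\in(0,1)$, put*
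$$L=\sqrt{2\log(4n/\alpha)},\qquad\rho=\beta+\sqrt\epsilon\,(M+\tau L),\qquad A=\sqrt d+L+\frac{\sqrt n\,\kappa}{\tau}.$$
*Then RRM converges globally with probability at least*
$$1-\alpha-K\big(\rho+\min\{\eta,\rho A\}\big)A\sqrt d,$$
*where $K$ depends only on $C$.*

*(b) In Setting II, let Assumption 3 hold and put $z=7\sqrt{C\epsilon}\,w(\mathcal F)/\sigma$. Then RRM on $R_\sigma$ converges globally with probability at least $e^{-z-\pi z^2}\ge1-3z$. The limit satisfies*
$$R(f_{\rm PS};f_{\rm PS})-\min_fR(f;f_{\rm PS})\le\sigma(\max\Xi-\min\Xi),$$
*and the right-hand side has mean at most $3\sigma Mw(\mathcal F)$.*

Suppose that $\kappa$ is at most the estimation error $\tau\sqrt{d/n}$ and that $d\ge\log n$. Taking $\alpha=1/n$, part (a) bounds the failure probability by $1/n+O((\rho+\eta)d)$. When $\kappa=0$, the bound does not deteriorate as $\tau\to0$, so arbitrarily weak noise suffices.

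*Proof sketch.* Take $\mathcal F$ finite. To each $f$, attach the set of noise values for which $f$ is stable with a quadratic margin. Such a margin forces global convergence, so these cells are disjoint. We must show that the gaps between them have small probability.

We compare with an auxiliary problem that has no feedback and slightly less curvature. It always has a minimizer, so its cells fill the space. Each auxiliary cell is carried into the corresponding performative cell by its own affine map, and the lost probability is controlled by a Gaussian likelihood ratio. Sensitivity in $\chi^2$ makes these maps Lipschitz in $f$ for a Hilbert norm. Gaussian comparison therefore bounds the loss independently of the number of cells. The full proof is in Section A.1.

## 3 THE THRESHOLD FOR RELU NETWORKS

Let $x_1,\dots,x_n\in\mathbb R^p$ be in general position, meaning that any $p+1$ of them are affinely independent. Let $\mathcal F_m\subset\mathbb R^n$ consist of the predictions of the networks
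$$x\mapsto\sum_{j=1}^m a_j(w_j^\top x+c_j)_+$$
with unconstrained weights. We work in Setting I with $r_g\equiv1$.

**Theorem 3.** *There is an absolute constant $K$ such that the following holds. Let $m\ge6$, $n\ge(Kmp)^2$, $\tau>0$ and $f^\circ\in\mathcal F_{\lfloor m/2\rfloor}$. Put $D=mp\log n$, and run RRM over $\mathcal F_m$.*

*(a) For every $\beta$-Lipschitz label map with $b_{f^\circ}=f^\circ$, RRM converges globally with probability at least $1-1/n-K\beta D$.*

*(b) For the self-negating map $b_g=f^\circ-\beta(g-f^\circ)$ with $0<\beta\le1$, a stable classifier exists with probability at most $e^{-\beta D/K}$.*

*(c) For the same map with $K/\log n\le\beta\le1$, with probability at least $1-4e^{-\beta D/K}$, every step of every RRM sequence satisfies*
$$\|f_{t+1}-f_t\|\ge e^{-K/\beta}\,\tau\sqrt{D/n}.$$

Parts (a) and (b) place the threshold at $\beta\asymp1/D$. By comparison, over any closed convex class the same feedback makes retraining a contraction for every $\beta<1$.

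Part (c) shows that the failure is not confined to small fluctuations. For $\beta\le1/4$, the iterates eventually stay within $O(\tau\sqrt{D/n})$ of $f^\circ$ with high probability (Section A.2.3). So for fixed $\beta$, each update is of the same order as the whole estimation error.

**Remark 2 (Deep networks).** Fix a fully connected ReLU architecture of any depth, with at least three units per hidden layer and a linear output. Part (c) holds for the closure of its prediction class, with $f^\circ=0$, $D=\log n$ and $K$ depending on the architecture. In particular, for every fixed $\beta\in(0,1]$, the probability that a stable classifier exists tends to zero as $n$ grows. The proof is in Section A.2.3.

## 4 APPLICATIONS TO RESAMPLING AND DECISIONS

**Resample-if-Rejected.** In this procedure of Mofakhami et al. (2023), predictions lie in $[0,1-\delta]$, and a sampled individual is replaced by a fresh draw with probability $g(x)+\delta$. The induced density is $r_g=1-g+\mathbb Eg$. Their Theorem 3 shows that it is $\chi^2$-sensitive with $\epsilon=1/\delta$.

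Take $\delta\ge1/2$, fixed mean labels in $[0,1-\delta]$, and $\tau\le1-\delta$. Then we may take $C=2$ and $M=1-\delta$, and we have $\eta\le4(1-\delta)$ and $\rho\le3(1-\delta)L$. By Theorem 2(a), RRM over any closed class converges globally with probability at least $1-\alpha-O((1-\delta)LA\sqrt d)$.

**Sensitivity to decisions.** Suppose that the learner fits a score $f\in[0,1]$ with a Lipschitz loss, while the population sees only the decision $h=\mathbf 1\{f>t\}$. Let an individual be resampled with probability $\delta+(1-\delta)h(x)$, where $\delta\ge1/2$. This map need not be continuous in $f$.

Regard the pair $(f,h)$ as the prediction. The loss is Lipschitz in the pair, and the map is $\chi^2$-sensitive to the pair with $\epsilon=(1-\delta)^2/\delta$. The set of pairs is non-convex even for linear scores, which Theorem 2(b) allows. Passing to its closure only adds limiting scores and ways to break ties at $f=t$. If the scores have pseudo-dimension $V$, Haussler's and Dudley's bounds give width $O(\sqrt V)$. Perturbed RRM therefore converges globally with probability $1-O((1-\delta)\sqrt V/\sigma)$.

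## 5 DISCUSSION AND FUTURE WORK

Retraining a neural network does converge on typical data, but the tolerable feedback shrinks as the network grows. Widening a network reduces its approximation error and also creates more near-ties between distant fits.

The results have three main limitations. First, RRM solves each training problem globally, and we do not analyze gradient descent. Second, the matching lower bound concerns two-layer networks with unconstrained weights and label feedback. We do not know the exact threshold under weight decay, for deep networks, or for pure reweighting. Third, we use Gaussian noise and have not optimized the constants.

## 6 SOCIETAL IMPACT

Theorem 3 shows that individuals' scores can keep changing under retraining even when their features are fixed and feedback is weak. This matters wherever consistent treatment is expected. Convergence alone does not imply that the limiting classifier is fair or beneficial.

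# Supplementary Materials

## A PROOF OF THEOREMS

Let $\varphi$ be the standard Gaussian density and $\mathbb P$ the corresponding measure. We use three standard facts.

- **(G1) Sudakov–Fernique inequality.** A $\Lambda$-Lipschitz map between subsets of Hilbert spaces multiplies Gaussian width by at most $\Lambda$.
- **(G2) Concentration.** If $Y$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2\Lambda^2/2}$ for all real $t$. In particular, each one-sided deviation of size $t\Lambda$ has probability at most $e^{-t^2/2}$.
- **(G3) Area formula.** If $T$ is injective and Lipschitz and $S$ is a Borel set, then $\int_S\varphi(Tu)\,|\det\nabla T(u)|\,du=\mathbb P(T(S))\le1$.

The letters $K$ and $c$ denote positive constants that may change between lines. They depend only on $C$ in Section A.1 and are absolute in Section A.2.

### A.1 Proof of Theorem 2

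**Lemma 1.** *Let $\lambda>0$. Suppose that for all $f,f',g,g'\in\mathcal F$,*
$$|R(f;g)-R(f';g)-R(f;g')+R(f';g')|\le\lambda\|f-f'\|\,\|g-g'\|,\tag{1}$$
*and that some $f^*\in\mathcal F$ satisfies*
$$R(f;f^*)-R(f^*;f^*)\ge2\lambda\|f-f^*\|^2\quad\text{for all }f\in\mathcal F.\tag{2}$$
*Then RRM converges globally to $f^*$.*

*Proof.* By (2), $f^*$ is stable. If $f$ minimizes $R(\cdot\,;g)$, then $R(f;g)\le R(f^*;g)$, so (1) and (2) give
$$2\lambda\|f-f^*\|^2\le\lambda\|f-f^*\|\,\|g-f^*\|.$$
This proves the rate. Taking $f=g$ proves uniqueness. ∎

**Lemma 2.** *Let $\hat f$ be a measurable map from a Borel set $E\subset\mathbb R^N$ to a finite set, and let $T_fu=Q_fu+v_f$ be affine bijections. If the sets $T_f(\{u\in E:\hat f(u)=f\})$ are pairwise disjoint, then their union has Gaussian measure $\mathbb E[\mathbf 1_E(u)\,e^{-Z_{\hat f(u)}(u)}]$, where*
$$Z_f(u)=\tfrac12|T_fu|^2-\tfrac12|u|^2-\log|\det Q_f|.$$

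*Proof.* Apply (G3) to each set and add. ∎

#### A.1.1 Part (a)

Products and quotients of vectors are taken coordinatewise. We assume $\rho>0$, since the case $\rho=0$ follows by letting $\beta$ decrease to $0$. Write $r^\circ=r_{f^\circ}$ and $b^\circ=b_{f^\circ}$, and define
$$t_0=32C^2\tau A,\qquad\mathcal B=\{f\in\mathcal F:|f-f^\circ|\le t_0\},\qquad q_f=r^\circ/r_f .$$
Assumptions 1 and 2 give
$$|r_f-r_g|\le\sqrt{C\epsilon}\,|f-g|,\qquad|q_f-q_g|\le K\sqrt\epsilon\,|f-g|.\tag{3}$$
Since $\sqrt\epsilon\,\tau\le\rho$, it follows that
$$\eta_0:=\sup_{f\in\mathcal B}|q_f-1|_\infty\le K\min\{\eta,\rho A\}.$$

Put $\bar\rho=\rho+\eta_0$. It suffices to bound the failure probability by $\alpha+K\bar\rho A\sqrt d$. We may assume that $\bar\rho A$ is below a small constant depending on $C$, as otherwise this bound is trivial. In particular,
$$s:=1-\eta_0-12C^2\rho\in[1/2,1].$$

**Step 1: condition (1).** We have
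$$n[R(f;g)-R(f';g)]=\Big\langle r_g\Big(\frac{f+f'}2-b_g-\tau\xi\Big),\,f-f'\Big\rangle .$$
Suppose $|\xi|_\infty\le3L$. Replacing $g$ by $g'$ changes the first vector by at most $[\sqrt{C\epsilon}(M+3\tau L)+C\beta]\,|g-g'|$ in norm. So (1) holds with $\lambda=3C\rho$.

**Step 2: the auxiliary problem.** Fix a finite $\mathcal F'\subset\mathcal F$ containing $f^\circ$. For $u\in\mathbb R^n$, let $\hat f(u)$ minimize
$$\frac s2\langle r^\circ(f-f^\circ),f-f^\circ\rangle+\langle r^\circ(f^\circ-b^\circ-\tau u),f-f^\circ\rangle\tag{4}$$
over $f\in\mathcal F'$, with ties broken in a fixed order. Define
$$e_f=s(f-f^\circ)+f^\circ-b^\circ,\qquad v_f=\frac{f-b_f-q_fe_f}{\tau},\qquad T_fu=q_fu+v_f .$$

Suppose that $f=\hat f(u)$ lies in $\mathcal B$, and let $h=f'-f$ with $f'\in\mathcal F'$. Optimality in (4) says that
$$\langle r^\circ(e_f-\tau u),h\rangle+\tfrac s2\langle r^\circ h,h\rangle\ge0 .$$
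At the noise value $\xi=T_fu$, we have $r_f(f-b_f-\tau\xi)=r^\circ(e_f-\tau u)$. Also $r_f\ge(1-\eta_0)r^\circ$. Therefore
$$
\begin{aligned}
n[R(f';f)-R(f;f)]&=\langle r^\circ(e_f-\tau u),h\rangle+\tfrac12\langle r_fh,h\rangle\\
&\ge\tfrac12\langle(r_f-sr^\circ)h,h\rangle\ \ge\ 6C\rho|h|^2 .
\end{aligned}
$$
Thus $f$ satisfies (2) over $\mathcal F'$ when $\xi=T_fu$.

**Step 3: localization.** We claim that the set
$$E=\{u:\hat f(u)\in\mathcal B,\ |u|_\infty\le L\}$$
has probability at least $1-\alpha$. The second condition fails with probability at most $2ne^{-L^2/2}=\alpha/2$.

For the first condition, let $h=\hat f(u)-f^\circ$. The minimum of (4) is at most $0$, so
$$|h|^2/(4C)\le\tau\langle u,r^\circ h\rangle+C\sqrt n\,\kappa|h| .$$
If $|h|>t_0$, then $|h|\ge8C^2\sqrt n\,\kappa$, and hence $\langle u,r^\circ h\rangle\ge|h|^2/(8C\tau)$. Choose $j\ge0$ such that $t=2^jt_0$ satisfies $t<|h|\le2t$. Then
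$$\sup_{f\in\mathcal F,\ |f-f^\circ|\le2t}\langle u,r^\circ(f-f^\circ)\rangle\ge4Ct\,2^jA .$$
This supremum is $2Ct$-Lipschitz in $u$, and by (G1) its mean is at most $2Ct\sqrt d$. By (G2), the displayed event has probability at most $e^{-4^jA^2/2}$. The sum over $j$ is at most $2e^{-L^2/2}\le\alpha/2$, which proves the claim.

**Step 4: the likelihood ratio.** Rearranging the definition of $v_f$ gives
$$\tau v_f=(1-s)(f-f^\circ)-(b_f-b^\circ)+(1-q_f)e_f .$$
If $\epsilon=0$, the last term vanishes. Otherwise $e_f=s(f-b^\circ)+(1-s)(f^\circ-b^\circ)$ satisfies $|e_f|_\infty\le M$. By (3), the map $f\mapsto\tau v_f$ is therefore Lipschitz on $\mathcal B$ with constant
$$(1-s)+\beta+K\sqrt\epsilon M+\eta_0\le K\bar\rho .$$
Since $v_{f^\circ}=0$ and $q_{f^\circ}=1$, we obtain
$$|v_f|+|q_f-1|\le K\bar\rho A\le\tfrac12\qquad(f\in\mathcal B).\tag{5}$$

The function in Lemma 2 is
$$Z_f(u)=\langle q_fv_f,u\rangle+\frac12\sum_i(q_f(i)^2-1)(u_i^2-1)+\frac{|v_f|^2}2+\sum_i\Big[\frac{q_f(i)^2-1}2-\log q_f(i)\Big].$$
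We bound the expected supremum of each term over $\mathcal B$.

By (3) and (5), $f\mapsto q_fv_f$ is $(K\bar\rho/\tau)$-Lipschitz on $\mathcal B$. The width of $\mathcal B$ is at most $t_0\sqrt d$. By (G1), the first term contributes at most $K\bar\rho A\sqrt d$.

For the second term, Jensen's inequality lets us replace $u_i^2-1$ by $u_i^2-\tilde u_i^2$, where $\tilde u$ is an independent copy of $u$. This difference equals $2\zeta_i\zeta_i'$, where $\zeta=(u+\tilde u)/\sqrt2$ and $\zeta'=(u-\tilde u)/\sqrt2$ are independent standard Gaussian vectors. Given $\zeta'$, the map $f\mapsto(q_f^2-1)\zeta'$ is $K\sqrt\epsilon|\zeta'|_\infty$-Lipschitz. Since $\mathbb E|\zeta'|_\infty\le L$, (G1) bounds the contribution by $K\sqrt\epsilon Lt_0\sqrt d\le K\bar\rho A\sqrt d$.

By (5), the last two terms are together at most $\frac12|v_f|^2+\frac32|q_f-1|^2\le K\bar\rho A$. Hence
$$\mathbb E\sup_{f\in\mathcal B}Z_f\le K\bar\rho A\sqrt d .\tag{6}$$

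**Step 5: adding the cells.** For $u\in E$ and $f=\hat f(u)$, (5) gives $|T_fu|_\infty\le3L$. By Steps 1 and 2 and Lemma 1, at the noise value $\xi=T_fu$ the problem restricted to $\mathcal F'$ has $f$ as its only stable classifier. The sets in Lemma 2 are therefore disjoint.

Let $S(\mathcal F')$ be the set of $\xi$ with $|\xi|_\infty\le3L$ for which some $f^*\in\mathcal B\cap\mathcal F'$ satisfies (2) over $\mathcal F'$. Apply Lemma 2, using $e^{-x}\ge1-x$ and $\sup_{\mathcal B}Z_f\ge Z_{f^\circ}=0$. Together with Step 3 and (6), this gives
$$\mathbb P(S(\mathcal F'))\ge1-\alpha-K\bar\rho A\sqrt d .$$

Finally, take increasing finite sets $\mathcal F'_1\subset\mathcal F'_2\subset\cdots$ whose union is dense in $\mathcal F$. By the reverse Fatou lemma, the same lower bound holds for the probability that $\xi$ lies in infinitely many $S(\mathcal F'_j)$. For such $\xi$, the witnesses have a limit point $f^*$ in the compact set $\mathcal B$. By continuity of $R$, this point satisfies (2) over all of $\mathcal F$. Step 1 and Lemma 1 complete the proof. ∎

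#### A.1.2 Part (b)

Put $a=\sqrt{C\epsilon}$, so that $\|r_f-r_g\|\le a\|f-g\|$. Since $R(f;g)=\langle r_g,\ell_f\rangle$, the Cauchy–Schwarz inequality gives (1) for $R_\sigma$ with $\lambda=aM$.

In the direct sum of the two $L^2$ spaces, let $\psi_f=(\ell_f,Mf)$. Then
$$M\|f-g\|\le\|\psi_f-\psi_g\|\le\sqrt2M\|f-g\| .$$
Fix a finite $\mathcal F'\subset\mathcal F$ and a point $f^\circ\in\mathcal F'$. Let $\Phi_g$ be the orthogonal projection of $(r_g,0)$ onto the span of $\psi(\mathcal F')$. For a standard Gaussian vector $\xi$ in this span, we can write
$$R_\sigma(f;g)=\langle\Phi_g-\sigma\xi,\psi_f\rangle\qquad(f,g\in\mathcal F').$$

Set $\nu=2a/M$. Let $\hat f(u)$ minimize $\langle\Phi_{f^\circ}-\sigma u,\psi_f\rangle-\nu\|\psi_f-\psi_{f^\circ}\|^2$ over $\mathcal F'$, and define
$$\sigma v_f=\Phi_f-\Phi_{f^\circ}+2\nu(\psi_f-\psi_{f^\circ}),\qquad T_fu=u+v_f .$$
For $f=\hat f(u)$ and $\xi=T_fu$, optimality gives, for all $f'\in\mathcal F'$,
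$$
\begin{aligned}
R_\sigma(f';f)-R_\sigma(f;f)&=\langle\Phi_{f^\circ}-\sigma u-2\nu(\psi_f-\psi_{f^\circ}),\,\psi_{f'}-\psi_f\rangle\\
&\ge\nu\|\psi_{f'}-\psi_f\|^2\ \ge\ 2\lambda\|f'-f\|^2 .
\end{aligned}
$$
Thus $f$ satisfies (2) over $\mathcal F'$, and the translated cells are disjoint by Lemma 1. By Lemma 2 and Jensen's inequality, their union has probability at least
$$\exp\Big(-\mathbb E\max_f\langle u,v_f\rangle-\tfrac12\max_f\|v_f\|^2\Big).$$

The map $f\mapsto v_f$ vanishes at $f^\circ$ and is Lipschitz with constant $(1+4\sqrt2)a/\sigma\le7a/\sigma$. By (G1), $\mathbb E\max_f\langle u,v_f\rangle\le z$. Moreover,
$$w(\mathcal F)\ge\mathbb E\max\{X'(f),X'(f^\circ)\}=\|f-f^\circ\|/\sqrt{2\pi},$$
so $\frac12\|v_f\|^2\le\pi z^2$. This proves the probability bound for $\mathcal F'$. The limit argument of Step 5 extends it to $\mathcal F$, because $\mathcal F$ is compact and $R_\sigma$ is continuous.

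The risk bound follows from the fact that $f_{\rm PS}$ minimizes $R_\sigma(\cdot\,;f_{\rm PS})$. By (G1) and symmetry, $\mathbb E(\max\Xi-\min\Xi)\le2\sqrt2Mw(\mathcal F)$. ∎

### A.2 Proof of Theorem 3

Let $G=(\mathcal F_m-f^\circ)/\tau$, which contains $0$. Put $k=m(p+1)$ and $s=p\lfloor m/6\rfloor$. Define the $1$-Lipschitz functions
$$Y(y)=\max_{|S|=s}\frac{\langle y,\mathbf 1_S\rangle}{\sqrt s},\qquad\Omega(y)=\sup_{h\ne h'\in G}\frac{\langle y,h-h'\rangle}{|h-h'|},$$
where $S$ ranges over subsets of $\{1,\dots,n\}$, and let $\omega=\mathbb EY(\xi)$.

**Lemma 3.**

1. *$G$ is a finite union of closed convex sets of dimension at most $k$.*
2. *$G$ contains every multiple of $\mathbf 1_S$ with $|S|=s$, and $\omega\ge c\sqrt D$.*
3. *$\mathbb E\,\Omega(\xi)\le K\sqrt D$.*
4. *For $0<t\le t'$, the set $\{h\in G:|h|\le t'\}$ contains a $t$-net of itself of size at most $e^{KD}(t'/t)^{k+1}$.*

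*Proof.* By Sauer's lemma, halfspaces cut out at most $(n+1)^{p+1}$ subsets of the data. Fix such an activation pattern and an output sign. The corresponding outputs of one unit, with boundary cases included, form the linear image of a polyhedral cone in $\mathbb R^{p+1}$. Sums of polyhedral cones are polyhedral. Hence $\mathcal F_m$ is a union of
$$J\le\big(2(n+1)^{p+1}\big)^m\le e^{KD}$$
closed convex cones of dimension at most $k$. This proves item 1.

The set $G-G$ lies in $J^2$ subspaces of dimension at most $2k$. By (G2), $\mathbb E\,\Omega\le\sqrt{2k}+\sqrt{2\log J^2}$, which proves item 3. The set $G$ lies in $J$ subspaces of dimension at most $k+1$. The volume bound gives a net of size $J(3t'/t)^{k+1}$, which proves item 4.

For item 2, any $p$ data points span a hyperplane that contains no other data point. Choose an affine function $l$ that vanishes on this hyperplane and has $|l|\ge1$ at the other data points. On the data, the three units
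$$(l+1)_+-2\,l_++(l-1)_+$$
compute the indicator of the $p$ points. Since $3\lfloor m/6\rfloor+\lfloor m/2\rfloor\le m$, we can add any multiple of $\mathbf 1_S$ to $f^\circ$ within $\mathcal F_m$.

To bound $\omega$, take $s$ disjoint blocks of $\lfloor n/s\rfloor\ge\sqrt n$ coordinates and choose the largest coordinate of $\xi$ in each. This gives $\omega\ge c\sqrt{s\log n}$, and $s\ge mp/12$. ∎

#### A.2.1 Part (a)

By Lemma 3, $\mathcal F_m$ is closed and we may take $d=KD$. Apply Theorem 2(a) with $C=1$, $\epsilon=\eta=\kappa=0$ and $\alpha=1/n$. Then $\rho=\beta$ and $A\le K\sqrt D$. ∎

#### A.2.2 Part (b)

In the coordinates of $G$, retraining from $g$ returns a nearest point of $G$ to $\xi-\beta g$. So a stable classifier exists exactly when $\xi=y+\beta h$ for some $y$ and some nearest point $h\in G$ to $y$.

Every nearest point is a subgradient of the finite convex function $y\mapsto\max_{h\in G}(\langle y,h\rangle-|h|^2/2)$. The nearest point $h(y)$ is therefore unique for almost every $y$.

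Let $\Pi_j$ be the projection onto the $j$-th convex piece of $G$. The maps $T_j=\mathrm{Id}+\beta\Pi_j$ are Lipschitz, so the exceptional values of $y$ produce only a null set of $\xi$. They are injective because $\Pi_j$ is monotone. Since $\nabla\Pi_j$ has rank at most $k$ and operator norm at most $1$, we have $|\det\nabla T_j|\le e^{\beta k}$.

Partition the remaining $y$ according to the first $j$ with $h(y)=\Pi_j(y)$, and apply (G3) to each part. Since $\varphi(y+\beta h)\le\varphi(y)e^{-\beta\langle y,h\rangle}$, we obtain
$$\mathbb P(\text{a stable classifier exists})\le e^{\beta k}\,\mathbb E_{y\sim N(0,I)}\,e^{-\beta\langle y,h(y)\rangle}.$$

Now compare $h(y)$ with the points $\frac{\omega}{2\sqrt s}\mathbf 1_S$ of $G$:
$$\langle y,h(y)\rangle\ge\max_{h\in G}\Big(\langle y,h\rangle-\frac{|h|^2}2\Big)\ge\frac\omega2Y(y)-\frac{\omega^2}8 .$$
By (G2) and $\beta\le1$, the probability is at most $\exp(-\beta(\omega^2/4-k))$. Finally, $k\le2D/\log n\le\omega^2/8$ once $n$ exceeds an absolute constant. ∎

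#### A.2.3 Part (c)

We construct a Lipschitz monotone map $\mu$ of the noise whose Jacobian usually has a large trace. We then show that a short retraining step places $\mu(\xi)$ near one of a limited number of points, which a large trace makes unlikely.

Put $\theta=\beta/2$, and define
$$\Psi_y(h)=\langle y,h\rangle-\frac{1+\theta}2|h|^2,\qquad U(y)=\max_{h\in G}\Psi_y(h).$$
The function $U$ is finite, convex and nonnegative, and $U(0)=0$. By Danskin's theorem, $\partial U(y)$ is the convex hull of the maximizers of $\Psi_y$.

By Moreau (1965), every $\xi$ has a unique decomposition
$$\xi=y(\xi)+\theta\mu(\xi),\qquad\mu(\xi)\in\partial U(y(\xi)),$$
and both $y(\cdot)$ and $\theta\mu(\cdot)$ are $1$-Lipschitz gradients of convex functions. Thus $H=\nabla\mu$ exists almost everywhere, is symmetric, and satisfies $0\preceq H\preceq I/\theta$.

**Step 1: the trace of $H$ is usually large.** The subgradient inequality gives $\langle y,\mu\rangle\ge U(y)$, so
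$$\langle\xi,\mu\rangle\ge U(y)+\theta|\mu|^2 .$$
By Lemma 3(2), $U(y)\ge Y(y)_+^2/3$. Since $Y$ is $1$-Lipschitz,
$$Y(\xi)_+^2\le2Y(y)_+^2+2\theta^2|\mu|^2\le6\langle\xi,\mu\rangle .$$

The map $T=\mathrm{Id}-\theta\mu/2$ is injective and Lipschitz, and
$$\frac{\varphi(T\xi)}{\varphi(\xi)}=\exp\Big(\frac\theta2\langle\xi,\mu\rangle-\frac{\theta^2}8|\mu|^2\Big)\ge\exp\Big(\frac{3\theta}8\langle\xi,\mu\rangle\Big)\ge e^{\theta Y(\xi)_+^2/16}.$$
Also $\det\nabla T\ge e^{-\theta\operatorname{tr}H}$, because $1-x\ge e^{-2x}$ on $[0,1/2]$. By (G3),
$$\mathbb E\exp\big(\theta\,[Y(\xi)_+^2/16-\operatorname{tr}H]\big)\le1 .$$
Let $\Lambda=\omega^2/128\ge cD$. By (G2), $Y(\xi)\ge\omega/2$ except with probability $e^{-\omega^2/8}$. Markov's inequality now gives
$$\mathbb P(\operatorname{tr}H<\Lambda)\le2e^{-\theta\Lambda}.\tag{7}$$

**Step 2: a short step locates $\mu(\xi)$.** By Lemma 3(3) and (G2), there is a constant $K_1$ with $\mathbb P(\Omega>K_1\sqrt D)\le e^{-D}$. Fix $\delta\in(0,1)$. Suppose that $\Omega(\xi)\le K_1\sqrt D$, and that retraining from some $g$ returns $h$ with $|h-g|\le\delta\sqrt D$.

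Comparing $h$ with $0\in G$ gives
$$\tfrac12|h|^2\le\langle\xi-\beta g,h\rangle\le\big(\Omega(\xi)+\beta|h-g|\big)|h| .\tag{8}$$
So $h$ lies in the part of $G$ within radius $2(K_1+1)\sqrt D$. By Lemma 3(4), this part has a $\delta\sqrt D$-net $\mathcal N\subset G$, independent of $\xi$, with $|\mathcal N|\le e^{KD}\delta^{-(k+1)}$. Choose $Q\in\mathcal N$ with $|Q-h|\le\delta\sqrt D$.

Put $y'=\xi-\beta g+\theta h$. For all $h'\in G$,
$$\Psi_{y'}(h')=\Big[\langle\xi-\beta g,h'\rangle-\tfrac12|h'|^2\Big]-\tfrac\theta2|h'-h|^2+\tfrac\theta2|h|^2\le\Psi_{y'}(h)-\tfrac\theta2|h'-h|^2,\tag{9}$$
because $h$ maximizes the bracket. Hence $h\in\partial U(y')$, and the point $\xi'=y'+\theta h=\xi+\beta(h-g)$ has $y(\xi')=y'$. It follows that $|y(\xi)-y'|\le\beta|h-g|$.

If $h'$ maximizes $\Psi_{y(\xi)}$, then (9) gives
$$\tfrac\theta2|h'-h|^2\le\langle y(\xi)-y',h'-h\rangle,$$
so $|h'-h|\le4|h-g|$. Thus $\mu(\xi)$ is a convex combination of points of $G$ within $5\delta\sqrt D$ of $Q$. By the definition of $\Omega$,
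$$|\mu(\xi)-Q|\le5\delta\sqrt D,\qquad\langle\xi,\mu(\xi)-Q\rangle\le5K_1\delta D .\tag{10}$$

**Step 3: these conditions rarely hold together.** For $Q\in\mathcal N$, let $E_Q$ be the set on which (10) holds and $\operatorname{tr}H\ge\Lambda$. The map $T\xi=\xi+(\mu(\xi)-Q)/\delta$ is Lipschitz, and it is injective because $\mu$ is monotone. On $E_Q$, (10) gives $\varphi(T\xi)\ge e^{-KD}\varphi(\xi)$.

By concavity, $\log(1+x/\delta)\ge\theta x\log(1/\delta)$ for $0\le x\le1/\theta$. Applying this to the eigenvalues of $H$ gives $\det\nabla T\ge\delta^{-\theta\Lambda}$ on $E_Q$. By (G3), $\mathbb P(E_Q)\le e^{KD}\delta^{\theta\Lambda}$, and so
$$\mathbb P\Big(\bigcup_{Q\in\mathcal N}E_Q\Big)\le e^{KD}\,\delta^{\theta\Lambda-(k+1)} .$$

If $\beta\log n$ exceeds a sufficiently large constant, then $k+1\le3D/\log n\le\theta\Lambda/2$. For $\delta=e^{-K_2/\beta}$ with $K_2$ large, the right-hand side is then at most $e^{-D}$.

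Combining this with (7) and Step 2, outside an event of probability $2e^{-\theta\Lambda}+2e^{-D}$, no retraining step from any $g$ has $|h-g|\le\delta\sqrt D$. Multiplying distances by $\tau/\sqrt n$ proves part (c). ∎

**Size of the estimation error.** The first inequality in (8) holds for every retraining step and gives $|h|\le2\Omega(\xi)+2\beta|g|$. For $\beta\le1/4$, every RRM sequence therefore satisfies
$$\limsup_t\|f_t-f^\circ\|\le4K_1\tau\sqrt{D/n}$$
with probability at least $1-e^{-D}$.

**Proof of Remark 2.** The proof of part (c) used only that $G$ is closed, items 2–4 of Lemma 3, and that the exponent in item 4 is $O(D/\log n)$. We check these for a deep architecture, with $D=\log n$ and constants depending on the architecture.

Item 2 holds with $s=1$. Three first-layer units compute the indicator of one data point, and the later layers pass on this nonnegative value. Multiples of differences of two networks are computed by the architecture of twice the width, which has a finite pseudo-dimension $V$. Remark 1, applied to that architecture, gives item 3, and it gives item 4 with exponent $2V$ in place of $k+1$. ∎
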